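\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\fine}{fine}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Universal Blocks: A Regularity Lemma\\ for Entropic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiscale solvers for entropic optimal transport, such as FlashSinkhorn~2, group each point cloud in advance, solve on the centroids, and return to the points on selected tiles. We ask how many tiles need the points when each cloud is grouped without sight of the other. We show that every cloud in $\R^d$ can be cut into $K$ equal \textbf{universal blocks} with the following property. Take any other cloud cut in this way, any regularization and any potentials. Then all but $O((L/\delta)K^{2-1/d}\log^3K)$ of the $K^2$ tiles either lie below $e^{-L}$ times the largest entry of the plan or agree, within a factor $e^{\pm\delta}$, with a single diagonal rescaling of the centroid kernel. Nothing is assumed about density, spread or diameter. Among all rules that see one cloud at a time, the bound is optimal in $K$, $L$ and $\delta$ up to the factor $\log^3K$, whereas Morton blocks can need $\Omega(K^2)$ tiles. Without regularization, some optimal plan meets only $O(K^{2-1/d}\log^3K)$ tiles, and this exponent is also optimal. The proof extends the simplicial partition theorem from hyperplanes to power diagrams, with a crossing number linear in the number of sites.
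\end{abstract}

\section{Introduction}

Entropic optimal transport (EOT) between two clouds of $n$ points is computed by Sinkhorn updates~\cite{cuturi}, and a dense update visits $n^2$ pairs. Multiscale solvers save work in two ways: they replace groups of points by centroids, and they skip pairs that carry little mass~\cite{schmitzer,feydy}. FlashSinkhorn~2 (FS2), by Ye, Lim, Wang and Wertheimer~\cite{fs2}, takes the groups for both purposes from a Morton order of each cloud. The order is fixed before the first update, so that the solver can work on contiguous tiles of one size.

This design assumes that groups chosen from each cloud's own geometry will suit the plan between the clouds. It is not clear that such groups exist. The plan depends on the other cloud and on $2n$ potentials, and at small regularization it reacts to structure far below the size of a group. Two thin needles at right angles show the difficulty: in Morton order, their optimal matching can be any permutation at all.

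We therefore ask: \emph{if each cloud is cut into $K$ blocks on its own, how many of the $K^2$ tiles can be neither skipped nor replaced by centroids?} The answer is $K^{2-1/d}$, up to logarithms. Our contributions are:

\begin{itemize}
\item \textbf{A partition theorem.} Every cloud has $K$ equal blocks such that every power diagram with $r$ sites crosses $O(rK^{1-1/d}\log K)$ of them (Theorem~\ref{thm:blocks}). With an arbitrarily small loss in the exponent, they can be found in $O(n\log K)$ expected time.

\item \textbf{A regularity lemma.} With these blocks, the centroid kernel describes every significant tile outside a set of size $K^{2-1/d}$, up to logarithms and accuracy parameters (Theorem~\ref{thm:main}). The same blocks serve all partner clouds, weights, regularizations and Sinkhorn iterates.

\item \textbf{Matching lower bounds.} No rule that sees one cloud at a time has a better exponent, with or without regularization (Theorem~\ref{thm:lower}). For Morton blocks the exponent is $2$ (Proposition~\ref{prop:morton}).
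\end{itemize}

\section{Background and Related Work}

\subsection{Entropic OT, Tiles and the Centroid Kernel}

Fix $d\ge2$. Implied constants depend only on $d$ unless stated otherwise. The clouds $(x_i)$ and $(y_j)$ have $n=KB$ points each in $\R^d$, with $K\ge2$ and repetitions allowed. They carry positive probability weights $a_i$ and $b_j$, and $C_{ij}=\|x_i-y_j\|^2$. A regularization $\eps>0$ and any potentials $f,g\in\R^n$ induce the plan
\[
P_{ij}=a_ib_j\exp\big((f_i+g_j-C_{ij})/\eps\big),
\]
which is the EOT solution when its marginals are $a$ and $b$.

Each cloud is cut into $K$ blocks of $B$ points. We write $I$ and $J$ for source and target blocks, $x_I^c$ and $y_J^c$ for their centroids, and call $(I,J)$ a \emph{tile}. A tile is \emph{$L$-active} if it holds an entry of at least $e^{-L}\max_{ij}P_{ij}$. For uniform weights and tolerance $\tau$, the default mask of FS2 admits the tiles with an entry above $\tau/(4n^2)$. After any half-step no entry exceeds $1$, so these tiles are active for $L=\log(4n^2/\tau)$.

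A set $\cE$ of tiles is an \emph{$(L,\delta)$-fine set} if there are positive vectors $u,v\in\R^n$ such that, on every $L$-active tile $(I,J)\notin\cE$,
\begin{equation}
e^{-\delta}\le\frac{P_{ij}}{u_i\,\exp(-\|x_I^c-y_J^c\|^2/\eps)\,v_j}\le e^{\delta}
\qquad(i\in I,\ j\in J).
\label{eq:fine}
\end{equation}
The vectors $u,v$ are shared by all these tiles, which we call \emph{coarse}. Let $\fine(L,\delta)$ be the least size of a fine set. Given $\cE$, $u$ and $v$, the active part of $P$ can be applied to a nonnegative vector, within a factor $e^{\pm\delta}$, in $O(n+K^2+B^2|\cE|)$ operations.

One consequence of \eqref{eq:fine} is used repeatedly. If $i,i'\in I$, $j\in J$ and $j'\in J'$, where $(I,J)$ and $(I,J')$ are coarse, then the ratio $P_{ij}P_{i'j'}/(P_{ij'}P_{i'j})$ lies within $e^{\pm4\delta}$. Hence
\begin{equation}
|(x_i-x_{i'})\cdot(y_j-y_{j'})|\le2\delta\eps,
\label{eq:cross}
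\end{equation}
and the same holds with the clouds exchanged.

\subsection{Low-Crossing Partitions and Related Approaches}

Building on Chazelle and Welzl~\cite{cw}, Matou\v{s}ek~\cite{matousek} split any point set into about $K$ classes of comparable size, enclosed in simplices of which every hyperplane crosses $O(K^{1-1/d})$. A planar power diagram with $r$ sites has $O(r)$ edges, so this essentially gives Theorem~\ref{thm:blocks} for $d=2$. For $d\ge3$ a diagram can have order $r^2$ facets. Treating them separately gives $r^2K^{1-1/d}$ crossings, and our argument would then yield only the exponent $2-1/(2d)$.

We avoid this loss because an overlay of power diagrams with $S$ sites in total has complexity $O(S^d)$. That fact belongs to the upper bound theory of Minkowski sums, developed by Weibel~\cite{weibel}, Adiprasito and Sanyal~\cite{as}, and Mont\'ufar, Ren and Zhang~\cite{mrz}. We prove the case we need by adapting an argument of Seidel~\cite{seidel}.

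The closest earlier result is the regularity lemma of Tidor and Yu~\cite[Theorem~1.3]{ty}. They cut finite sets in $\R^d$ into $O((D/\eta)^d)$ parts so that, for every semialgebraic graph of total degree at most $D$, all but an $\eta$-fraction of the pairs lie in complete or empty tiles. It does not settle our question, because the significant pairs of a plan are defined by $2n$ free potentials rather than by polynomials of bounded degree. Appending the potentials as an extra coordinate bounds the degree, but then the partition depends on the solution.

\subsection{Additional Related Work}

Minty's parametrization~\cite{minty} implies that an optimal plan between measures in the unit cube meets $O(h^{-d})$ pairs of grid cells of side $h$. Eckstein and Nutz~\cite{en} use it to quantize the plan. This explains why grids suit evenly spread clouds, but it counts cells of equal size rather than blocks with equal numbers of points. Maggioni~\cite{maggioni} certifies the cost of multiscale plans in terms of quantization errors, and Gasteiger et al.~\cite{gasteiger} combine sparse and low-rank kernel approximations. Gupta et al.~\cite{gupta} and Huang and Chen~\cite{hc} evaluate softmax attention in subquadratic time at any temperature in fixed dimension. The groups of points that they aggregate depend on the queries, and are not one grid of tiles fixed in advance. To our knowledge, no bound of the form $K^{2-c}$ was known for fixed blocks of arbitrary clouds.

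\section{Universal Blocks: Construction and Analysis}
\label{sec:main}

The argument has two parts. The first concerns one cloud and produces blocks that power diagrams rarely cross (Section~\ref{sec:blocks}). The second shows that this property, held separately by two clouds, controls every plan between them (Section~\ref{sec:tiles}). All proofs are in Appendix~\ref{app:main}.

\subsection{Blocks That Power Diagrams Rarely Cross}
\label{sec:blocks}

A \emph{site} is an affine function on $\R^d$, and a \emph{diagram} $D$ is a finite family of $|D|$ sites. The regions on which the sites are maximal form a power diagram. A \emph{simplex} is the convex hull of $d+1$ points, its vertices, which may be affinely dependent. A nonempty diagram \emph{crosses} a simplex if none of its sites is maximal on the whole simplex. A list of simplices has \emph{crossing rate} $\chi$ if every diagram $D$ crosses at most $\chi|D|$ of them. Blocks have crossing rate $\chi$ if they are contained in such simplices, one for each block.

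\begin{theorem}
\label{thm:blocks}
Any $KB$ points in $\R^d$ can be cut into $K$ blocks of $B$ points with crossing rate $O(K^{1-1/d}\log K)$. The enclosing simplices can be taken inside any simplex that contains the points.
\end{theorem}

We call such blocks \emph{universal}. The proof is in Appendix~\ref{app:blocks}. It first builds blocks against a given distribution of diagrams, and then removes the distribution by the minimax theorem. That proof is not an efficient algorithm, but applying the theorem recursively to samples of constant size gives one.

\begin{proposition}
\label{prop:fast}
For each fixed $\gamma>0$, blocks with crossing rate $O(K^{1-1/d+\gamma})$ can be computed in $O(n\log K)$ expected time. The constants depend on $d$ and $\gamma$. The model is a real RAM that solves semialgebraic problems of constant size in constant time.
\end{proposition}

The proof is in Appendix~\ref{app:fast}.

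\subsection{Tiles That Need the Points}
\label{sec:tiles}

Let $\Delta_I$ and $\Delta'_J$ be the simplices of the source and target blocks. Algorithm~\ref{alg:split} sets aside pairs of active tiles that come close to violating \eqref{eq:cross}, until none remain. Our main result is that it sets aside few tiles.

\begin{algorithm}[h]
\caption{Splitting the active tiles into fine and coarse tiles.}
\label{alg:split}
\begin{algorithmic}[1]
\REQUIRE active tiles, simplices $\Delta_I$ and $\Delta'_J$, regularization $\eps$, accuracy $\delta$
\STATE $\cE\leftarrow\emptyset$
\WHILE{there are active $(I,J),(I,J')\notin\cE$, possibly with $J=J'$, and vertices $x,x'$ of $\Delta_I$, $y$ of $\Delta'_J$ and $y'$ of $\Delta'_{J'}$ with $|(x-x')\cdot(y-y')|>\delta\eps/4$}
\STATE add $(I,J)$ and $(I,J')$ to $\cE$
\ENDWHILE
\STATE run the same loop with the clouds exchanged
\RETURN $\cE$
\end{algorithmic}
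\end{algorithm}

\begin{theorem}
\label{thm:main}
Suppose that the blocks of both clouds have crossing rate $\chi$, and let $0<\delta\le1\le L$. For all weights, all $\eps>0$ and all potentials, Algorithm~\ref{alg:split} returns an $(L,\delta)$-fine set of size $O((L/\delta)\,\chi K\log^2K)$. In particular, universal blocks satisfy
\begin{equation}
\fine(L,\delta)=O\Big(\frac L\delta\,K^{2-1/d}\log^3K\Big).
\label{eq:main}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:tiles}. The obstacle is that a tile may be active because of a single pair, whose two points both change from tile to tile. The diagram of all these points has far too many sites for the crossing bound to help. We replace the source potential by an affine function on each simplex, which moves the active pair to a vertex. There are only $(d+1)K$ vertices, and the same step can then be taken on the target side.

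Since \eqref{eq:main} does not involve $\eps$, it also applies to unregularized transport.

\begin{corollary}
\label{cor:exact}
With universal blocks and any weights, some minimizer of $\sum_{ij}\pi_{ij}C_{ij}$ over the couplings $\pi$ of $a$ and $b$ meets $O(K^{2-1/d}\log^3K)$ tiles.
\end{corollary}

The proof is in Appendix~\ref{app:exact}. One cannot ask this of every minimizer, because all couplings between two orthogonal lines are optimal.

\section{Worst-Case Instances}
\label{sec:lower}

\textbf{Setup.} In this section the weights are uniform and $B\ge2$. A \emph{one-cloud rule} assigns a partition into $K$ blocks of $B$ points to each cloud. It may use unlimited computation and may know $\eps$, $L$ and $\delta$, but it does not see the other cloud. Appendix~\ref{app:lower} proves the statements below, and Table~\ref{tab:summary} compares them with the upper bounds.

\medskip\noindent
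\textbf{Arbitrary rules.} A block cannot be thin in every direction, and a target on a line can test whichever direction is worst.

\begin{theorem}
\label{thm:lower}
Fix any one-cloud rule.
\begin{enumerate}
\item[(i)] If $n$ is a $d$-th power, $L\ge1$ and $0<\delta\le1/8$, then there are clouds, a regularization and potentials for which
\[
\fine(L,\delta)\ge\frac1{32d}\min\Big\{K^2,\ \frac L\delta K^{2-1/d}\Big\}.
\]
\item[(ii)] For all $K$ and $B$, there are clouds whose unregularized optimal plan is unique and meets at least $\frac1d\min\{K^{2-1/d}/4,\ n/(d\log K)\}$ tiles.
\end{enumerate}
\end{theorem}

Part (i) shows that only the factor $\log^3K$ in \eqref{eq:main} can be improved. A matching meets at most $n$ tiles, so part (ii) and Corollary~\ref{cor:exact} determine the worst case for matchings, up to logarithms, at every block size. Blocks chosen after the matching is known would need just $K$ tiles.

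\medskip\noindent
\textbf{Morton blocks.} Morton order obeys no subquadratic bound, even in the plane.

\begin{proposition}
\label{prop:morton}
Let $n$ be a power of two. There are two clouds in $\{0,\dots,n^2-1\}^2$ whose Morton blocks have the following properties. The unique optimal matching meets $\min\{n,K^2\}$ tiles, and the EOT solution at $\eps=n^3$ has $\fine(8,1/8)\ge K^2/2-2K$.
\end{proposition}

\begin{table}[h]
\centering
\caption{Worst-case tile counts for $L=8$ and $\delta=1/8$, omitting constants and powers of $\log K$.}
\label{tab:summary}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Blocks & Fine tiles & Tiles met by an optimal matching\\
\midrule
Morton & $K^2$ & $\min\{n,K^2\}$\\
Any one-cloud rule & at least $K^{2-1/d}$ & at least $\min\{n,K^{2-1/d}\}$\\
Universal & at most $K^{2-1/d}$ & at most $\min\{n,K^{2-1/d}\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Limitations}

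A point cloud can be cut into blocks once, for use against every other cloud and at every regularization. Apart from a fraction of about $K^{-1/d}$ of the tiles, the plan is then negligible or described by the centroid kernel. No rule that sees one cloud at a time achieves a better exponent.

The result is asymptotic. At the largest block count in~\cite{fs2}, $K=2^{19}$ with $d=3$, the right side of \eqref{eq:main} exceeds $K^2$, and the constants in Proposition~\ref{prop:fast} are impractical. Algorithm~\ref{alg:split} takes the active tiles as input, and its vectors $u,v$ need not be those produced by the lift of FS2. We therefore claim no faster solver. We do not know whether the logarithms are necessary.

\subsection*{AI use statement}
This paper was written by Claude, an AI model made by Anthropic. No experiments were run, and the proofs have not been machine-checked.

\appendix

\section{Proofs for Section~\ref{sec:main}}
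\label{app:main}

\subsection{Proof of Theorem~\ref{thm:blocks}}
\label{app:blocks}

A nonempty diagram fails to cross a simplex exactly when one site is maximal at all its vertices. Not crossing is therefore a closed condition on the vertices and on the coefficients of the sites. We begin with a cutting lemma, obtained by Clarkson's sampling method~\cite{clarkson}.

\begin{lemma}
\label{lem:cut}
Let $\lambda$ be a finitely supported probability distribution on nonempty diagrams. Define the cost of a simplex as the sum of $\lambda_D/|D|$ over the diagrams $D$ that cross it. For every $m\ge2$, every simplex $\Delta$ is a union of $O(m^d)$ simplices of cost $O(m^{-1}\log m)$.
\end{lemma}

\begin{proof}
We may assume that $\Delta$ and all sites are generic. For other data, perturb them and take a convergent subsequence of the resulting covers. By closedness, costs do not increase in the limit. Diagrams with more than $m$ sites add at most $1/m$ to any cost, so we ignore them.

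Pick each remaining diagram independently with probability $1-\exp(-m\lambda_D/|D|)$, and let $S$ be the total number of sites picked. Then $\mathbb ES\le m$. Since $e^t-1\le2t$ on $[0,1]$, we also have $\mathbb Ee^{S/m}\le e^2$, so every fixed moment of $S/m$ is bounded. Add one two-site diagram for each facet hyperplane of $\Delta$, and put $S'=S+2d+3$. The overlay of all these diagrams subdivides $\Delta$ into convex polytopes.

\emph{Counting vertices.} Fix a generic vector $z$ in advance. At a vertex $v$ of the subdivision, each diagram with a tie has a set $T$ of maximal sites. By genericity, these ties impose $\sum_T(|T|-1)=d$ independent equations. We can thus write
\[
z=\sum_T\sum_{s\in T}\gamma_s\nabla\ell_s,
\qquad\sum_{s\in T}\gamma_s=0\ \text{ for each }T,
\]
where $\ell_s$ denotes site $s$. As $z$ is generic, every $\gamma_s$ is nonzero. Let $U_v=\{s:\gamma_s>0\}$. It omits a site of each $T$, so $|U_v|\le d$. Suppose that at a point $x$ every site of $U_v$ is maximal in its own diagram. With $M_T$ the maximum of the diagram containing $T$,
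\[
z\cdot(x-v)=\sum_T\sum_{s\in T}\gamma_s\ell_s(x)
=\sum_T\ \sum_{s\in T:\,\gamma_s<0}|\gamma_s|\big(M_T(x)-\ell_s(x)\big)\ge0 .
\]
Equality forces all the ties, and hence $x=v$. So $U_v$ determines $v$, as the unique minimizer of $z\cdot x$ among such points, and there are at most $(S')^d$ vertices.

A face through $v$ is determined by the subsets of the sets $T$ that stay maximal on it. Thus $v$ lies in $O(1)$ faces. Triangulate each polytope by coning from a vertex, recursively over its faces. This gives at most one simplex per flag of faces, so $O((S')^d)$ in total. These simplices are spanned by vertices of the subdivision, and no picked diagram crosses them.

\emph{Bounding costs.} Each of these simplices is specified by $d+1$ sets of at most $d$ sites. Call a specification present if all diagrams it involves belong to the overlay. The expected number of present specifications is at most $\mathbb E(S')^{d(d+1)}=O(m^{d(d+1)})$. Consider one whose simplex has cost above $\Lambda/m$. Given that it is present, the probability that no picked diagram crosses the simplex is at most $e^{-\Lambda}$. Indeed, this probability is zero if an involved diagram crosses it, and otherwise independence applies. Take $\Lambda$ to be a large multiple of $\log m$. Then with positive probability $S\le2m$ and every simplex of the triangulation has cost at most $\Lambda/m$.
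\end{proof}

The next lemma uses the greedy extraction of~\cite{cw,matousek}. Their reweighting needs a finite set of tests, and we replace it by minimax and sampling.

\begin{lemma}
\label{lem:half}
Let $Z$ be a finite family of points in a simplex $\Delta$, and let $b\ge2$ be an integer. There are $b$ disjoint subsets of at most $\lceil|Z|/b\rceil$ points each that together hold at least half of $Z$. They are enclosed in simplices inside $\Delta$ with crossing rate $O(b^{1-1/d}\log b)$.
\end{lemma}

\begin{proof}
Put $q=\lceil|Z|/b\rceil$ and pad $Z$ with dummy points of $\Delta$ to size $bq$. A \emph{layout} is a partition into $b$ groups of $q$ points, with an enclosing simplex inside $\Delta$ for each group. The layouts form a compact metric space.

Fix $\lambda$ as in Lemma~\ref{lem:cut}. When $jq$ points remain, cover $\Delta$ by at most $j$ simplices of cost $O(j^{-1/d}\log 2j)$. For bounded $j$, use $\Delta$ itself, whose cost is at most $1$. One simplex contains $q$ remaining points, which become the next group. Since $d\ge2$, this gives a layout of total cost at most $A=O(b^{1-1/d}\log b)$.

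For a finite set of diagrams there are finitely many vectors of crossing counts. The minimax theorem then gives a random layout in which each of these diagrams $D$ crosses at most $A|D|$ simplices in expectation. For fixed $D$ the crossing count is lower semicontinuous, so the laws satisfying this inequality form a weakly closed set. By compactness, one law satisfies it for all diagrams.

Draw a layout from this law and keep one of its groups, chosen uniformly, with its simplex. Do this $b$ times independently. A point is missed with probability $(1-1/b)^b\le1/e$. By Markov's inequality, at least half of the original points are covered with probability at least $1-2/e>1/4$.

A fixed diagram with $r$ sites crosses at most $Ar$ of the drawn simplices in expectation. We make this uniform by double sampling~\cite{vc}. Only $r\le b$ matters. Let $t\ge8Ar$, and draw a second independent sample of size $b$. If some diagram with $r$ sites crosses at least $t$ simplices of the first sample, then with probability at least $1/2$ it crosses at most $t/4$ of the second.

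Now fix the $2b$ simplices. The set that a diagram crosses is determined by the signs of at most $2b(d+1)r^2$ linear forms in its $r(d+1)$ coefficients. There are therefore $e^{O(r\log b)}$ such sets. Swap corresponding members of the two samples at random. A set of size $t'$ can split as above only if $t'\ge t$ and the two counts differ by at least $3t'/5$. By Hoeffding's inequality, this has probability at most $e^{-9t'/50}\le e^{-t/6}$.

The failure probability for this $r$ is thus at most $2e^{O(r\log b)-t/6}$. It is below $10^{-r}$ for a suitable $t=O(Ar+r\log b)$. These probabilities sum to less than $1/4$, so some outcome has both the coverage and the crossing rate. Delete the dummy points, and keep each covered point in one group only.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
While $kB$ points remain with $k\ge8$, apply Lemma~\ref{lem:half} with $b=\lfloor k/4\rfloor$. Cut as many full blocks as possible from each subset, and give them the simplex of that subset. A subset has at most $6B$ points, so each simplex is used at most six times. Fewer than $B$ points are left in each subset, so the round produces at least $k/2-b\ge k/4$ blocks. Their crossing rate is $O(k^{1-1/d}\log K)$. The rates of successive rounds add up to a geometric series. The last blocks, at most seven, receive the given simplex.
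\end{proof}

\subsection{Proof of Proposition~\ref{prop:fast}}
\label{app:fast}

\textbf{Construction.} Fix a large constant $b$. We build a tree whose nodes are sets $Z$ of $kB$ points with an enclosing simplex $\Delta$. A node with $k<b^2$ is a leaf, and is cut arbitrarily into $k$ blocks with simplex $\Delta$.

At any other node, draw a uniform sample from $Z$ whose size is a large constant multiple of $b$. Theorem~\ref{thm:blocks} splits the sample into $b$ equal classes, with simplices inside $\Delta$ of crossing rate $O(b^{1-1/d}\log b)$. Only diagrams with at most $b$ sites need testing, so finding these simplices is a semialgebraic problem of constant size.

Assign as many points of $Z$ as possible to simplices that contain them, at most $\lceil|Z|/b\rceil$ to each. The points fall into at most $2^b$ types, so this is a flow problem on a network of constant size, and takes $O(|Z|)$ time. By the defect form of Hall's theorem, the number of unassigned points is
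\[
\max_{H\subseteq[b]}\big(|Z_H|-|H|\,\lceil|Z|/b\rceil\big),
\]
where $Z_H$ consists of the points that lie in no simplex indexed outside $H$. In the sample, such points make up a fraction at most $|H|/b$. Unions of at most $b$ simplices have bounded VC dimension. By the uniform convergence theorem~\cite{vc}, with probability at least $1/2$ the sample gives the share of every such union within $1/b$. In that case at most $|Z|/b$ points are unassigned, and we resample until this holds.

Round each class down to a multiple of $B$. Put all left-over points into one more child, with simplex $\Delta$. Since $k\ge b^2$, each of the $b+1$ children has at most $2|Z|/b$ points. The depth is at most $\log K/\log(b/2)$, and the expected time is $O(n\log K)$.

\medskip\noindent
\textbf{Crossing rate.} The children of a node have crossing rate $\chi_b=O(b^{1-1/d}\log b)$. Fix a diagram $D$. Let $\nu(\Delta)+1$ be the least number of its sites whose maximum equals that of $D$ on $\Delta$. Then $D$ crosses $\Delta$ exactly when $\nu(\Delta)\ge1$. If $\nu(\Delta)=0$, the same holds at all descendants. Otherwise take such a subfamily, of size $N=\nu(\Delta)+1\le2\nu(\Delta)$.

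Let $k\ge N/b$ be an integer, and suppose that a child simplex $\tilde\Delta$ has $\nu(\tilde\Delta)\ge k$. Any site, together with the sites that exceed it somewhere on $\tilde\Delta$, attains the maximum on $\tilde\Delta$. So each of the $N$ sites is exceeded there by at least $k$ others. Keep each site with probability $p=\min\{1,(4\log b)/k\}$. The kept sites fail to cross $\tilde\Delta$ with probability at most
\[
(1-p)^N+Np(1-p)^k\le b^{-4}(1+4b\log b)\le1/2 .
\]
Hence at most $2pN\chi_b$ children have $\nu\ge k$. Sum this bound over $N/b\le k\le N$. Smaller values of $k$ contribute at most $2N$, so
\[
\sum_{\text{children}}\nu(\tilde\Delta)=O(\chi_b\log^2b)\,\nu(\Delta)\le(b/2)^{1-1/d+\gamma}\,\nu(\Delta)
\]
when $b$ is large enough. The values of $\nu$ at the leaves therefore sum to at most $|D|K^{1-1/d+\gamma}$, and each leaf has fewer than $b^2$ blocks. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
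\label{app:tiles}

Write $\osc_\Delta h=\max_\Delta h-\min_\Delta h$. The crossing rate enters only through the next lemma. It says that, on average over the simplices, almost all sites near the top are almost parallel.

\begin{lemma}
\label{lem:leader}
Let $\Delta_1,\dots,\Delta_K$ have crossing rate $\chi$, let $\ell_1,\dots,\ell_N$ be sites with $N\ge2$, and let $0<\delta\le L$. Let $F_J\subseteq[N]$ be any sets of forbidden sites. There are affine functions $h_J$ and sets $E_J\supseteq F_J$ with
\begin{equation}
\sum_J|E_J|\le9\sum_J|F_J|+O\big((L/\delta)\,\chi N\log^2N\big)
\label{eq:leader}
\end{equation}
such that the following hold on $\Delta_J$.
\begin{enumerate}
\item[(a)] Unless $F_J=[N]$, there is one $s\notin F_J$ with $h_J\le\ell_s$ everywhere.
\item[(b)] If $s\notin E_J$, then $\ell_s\le h_J+\delta$ everywhere.
\item[(c)] If $s\notin E_J$ and $\ell_s\ge h_J-L$ somewhere, then $\osc_{\Delta_J}(\ell_s-h_J)\le\delta$.
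\end{enumerate}
\end{lemma}

\begin{proof}
Put $e_{ss'}=\max\{\ell_s-\ell_{s'},-3L\}$, and say that $s$ \emph{disagrees} with $s'$ on $\Delta_J$ if $\osc_{\Delta_J}e_{ss'}>\delta$. If $F_J=[N]$, take $E_J=[N]$, $h_J=0$ and $k_J=0$. Otherwise choose $s'\notin F_J$ with the least number $k_J$ of disagreeing sites. Let $E_J$ consist of these sites and $F_J$, and set
\[
h_J=\ell_{s'}+\max_{s\notin E_J}\min_{\Delta_J}(\ell_s-\ell_{s'}).
\]
Then (a) holds, and $h_J\ge\ell_{s'}$ because $s'\notin E_J$. Let $s\notin E_J$. If $\ell_s-\ell_{s'}<-L$ throughout $\Delta_J$, then (b) holds and (c) is vacuous. Otherwise $e_{ss'}\ge-L-\delta>-3L$ throughout. Then $\osc_{\Delta_J}(\ell_s-\ell_{s'})\le\delta$, which gives (b) and (c). For \eqref{eq:leader}, it remains to bound the sum of $k_J$ over those $J$ with $k_J>8|F_J|$.

\emph{A random diagram.} For $p\le1/2$, independently colour each site red with probability $p$ and blue with probability $p$, and discard it otherwise. Add to all blue sites one independent shift $t$, uniform on $[-3L,\,L+3L\log_2N]$. Let $q_J(p)$ be the probability that the resulting diagram crosses $\Delta_J$. Its expected size is $2pN$, so
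\begin{equation}
\sum_Jq_J(p)\le2pN\chi .
\label{eq:budget}
\end{equation}

\emph{Choosing $p$.} Fix $J$ with $k=k_J>8|F_J|$, and fix $y\in\Delta_J$. Let $W(\theta)=\{s:\ell_s(y)\ge\theta\}$, and let $\theta_0$ be the $\lceil k/4\rceil$-th largest of the values $\ell_s(y)$. Then $|W(\theta_0)|\ge k/4$, and fewer than $k/4$ values exceed $\theta_0$. The size of $W$ cannot double more than $\log_2N$ times. So there is $\theta=\theta_0-3jL$, with $0\le j\le\log_2N$, such that
\[
w=|W(\theta)|\quad\text{and}\quad W^+=W(\theta-3L)\quad\text{satisfy}\quad|W^+|\le2w .
\]
Let $p$ be the power of two in $(1/(48w),\,1/(24w)]$.

Since $|F_J|<k/8\le w/2$, at least $w/2$ sites $s'\in W(\theta)$ are not forbidden. At least $k$ sites disagree with each such $s'$. Among them choose a set $U(s')$ of $\lceil k/2\rceil$ sites whose value at $y$ is at most $\theta_0$. For $s\in U(s')$, consider the event that $s'$ is blue, $s$ is red, and all other sites of $W^+\cup U(s')$ are discarded.

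These events are disjoint, because $s'$ is the only blue site in $W^+$ and $s$ is the only red site in $U(s')$. As $|W^+\cup U(s')|\le6w$, each has probability at least $p^2(1-12wp)\ge p^2/2$. Their union has probability at least $wkp^2/8\ge kp/384$.

\emph{Forcing a crossing.} Condition on the event for $(s',s)$. The range of $e_{ss'}$ on $\Delta_J$ is an interval of length more than $\delta$. It lies in $[-3L,\infty)$ and contains $e_{ss'}(y)\le3L\log_2N$. So with probability at least $\delta/(7L\log_2N)$, the shift $t$ is interior to this range and differs from $e_{ss'}(y)$. Then $t>-3L$, and $\ell_s-(\ell_{s'}+t)$ takes both signs on $\Delta_J$ and is nonzero at $y$.

Every other kept site lies outside $W^+$, so its unshifted value at $y$ is below $\ell_{s'}(y)-3L$. Whatever its colour, it is below $\ell_{s'}+t$ at $y$. The unique maximal site at $y$ is therefore $\ell_s$ or $\ell_{s'}+t$, and the other one exceeds it elsewhere on $\Delta_J$. The diagram crosses $\Delta_J$, and we have shown
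\[
q_J(p)\ge\frac{k_J\,p}{384}\cdot\frac{\delta}{7L\log_2N}.
\]
By \eqref{eq:budget}, the $k_J$ that share one value of $p$ sum to $O((L/\delta)\chi N\log N)$. Only $O(\log N)$ values of $p$ occur.
\end{proof}

Now multiply all coordinates by $\sqrt{2/\eps}$, which preserves crossing rates. In the new coordinates there are numbers $\varphi_i,\psi_j$ with
\[
G_{ij}:=\log\frac{\max P}{P_{ij}}=\varphi_i+\psi_j-x_i\cdot y_j\ge0 ,
\]
and a tile is active when it contains a pair with $G_{ij}\le L$. Define the seminorm $\|z\|_I=\osc_{x\in\Delta_I}(x\cdot z)$, and put $Q=(L/\delta)\chi K\log^2K$.

\begin{lemma}
\label{lem:slope}
For every set $\cT$ of active tiles there are vectors $\eta_I$ such that all but $|\cT|/4+O(Q)$ tiles $(I,J)\in\cT$ satisfy $\|y-\eta_I\|_I\le\delta$ for all $y\in\Delta'_J$.
\end{lemma}

\begin{proof}
Assume that $\cT$ is nonempty, and fix in each of its tiles a \emph{witness} $(i,j)$ with $G_{ij}\le L$. We apply Lemma~\ref{lem:leader} three times, each time with $4L$ in place of $L$.

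\emph{Step 1: the source potential.} For a target block $J$ that lies in $m_J\ge1$ tiles of $\cT$, list the target indices $j$ of their witnesses, each $\lceil K/m_J\rceil$ times. This list has between $K$ and $2K$ entries. Each entry of each list gives a site $x\mapsto x\cdot y_j-\psi_j$, so $N\le2K^2$. Apply the lemma on the source simplices with nothing forbidden, and call the affine functions $\alpha_I$. By (a) and $G\ge0$,
\begin{equation}
\alpha_I(x_i)\le\varphi_i\qquad(i\in I).
\label{eq:alpha}
\end{equation}
Let $\cE_1$ consist of all tiles $(I,J)$, in $\cT$ or not, for which more than a quarter of the list of $J$ lies in $E_I$. Then $|\cE_1|\le(4/K)\sum_I|E_I|=O(Q)$. If $(I,J)\notin\cE_1$, then by (b) at least three quarters of the witnesses of $J$ satisfy
\begin{equation}
x\cdot y_j-\alpha_I(x)\le\psi_j+\delta\qquad(x\in\Delta_I).
\label{eq:most}
\end{equation}

\emph{Step 2: the target potential.} Each vertex $\xi$ of each $\Delta_I$ gives a site $y\mapsto\xi\cdot y-\alpha_I(\xi)$, so $N=(d+1)K$. Apply the lemma on the target simplices, forbidding for $J$ the sites of all $I$ with $(I,J)\in\cE_1$. Call the affine functions $\beta_J$. Let $\cE_2\supseteq\cE_1$ consist of the tiles $(I,J)$ for which some site of $I$ lies in $E_J$. Then $|\cE_2|=O(Q)$. By (b), and because both sides are affine in $x$,
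\begin{equation}
x\cdot y-\beta_J(y)\le\alpha_I(x)+\delta\quad\text{on }\Delta_I\times\Delta'_J,\qquad(I,J)\notin\cE_2 .
\label{eq:feasible}
\end{equation}
Suppose that not all tiles of $J$ lie in $\cE_1$. Then (a) and \eqref{eq:most} give $\beta_J(y_j)\le\psi_j+\delta$ for at least three quarters of the witnesses of $J$. Remove from $\cT$ the tiles of $\cE_2$ and those whose witness fails this inequality. This removes at most $|\cT|/4+O(Q)$ tiles.

By \eqref{eq:alpha}, the witness of a remaining tile $(I,J)$ satisfies
\[
x_i\cdot y_j-\alpha_I(x_i)-\beta_J(y_j)\ge-G_{ij}-\delta\ge-L-\delta .
\]
The left side is affine in $x_i$, so it is also at least $-L-\delta$ at some vertex $\xi$ of $\Delta_I$. Applying (c) to the site of $\xi$ gives
\begin{equation}
\xi\cdot y-\beta_J(y)\ge\alpha_I(\xi)-L-2\delta\qquad\text{for all }y\in\Delta'_J .
\label{eq:vertex}
\end{equation}

\emph{Step 3: one slope per source block.} Each vertex $\zeta$ of each $\Delta'_J$ gives a site $x\mapsto x\cdot\zeta-\beta_J(\zeta)$. Apply the lemma on the source simplices, forbidding for $I$ the sites of all $J$ with $(I,J)\in\cE_2$. Call the affine functions $h_I$, and put $\eta_I=\nabla h_I$. Remove the $O(Q)$ tiles $(I,J)$ for which some site of $J$ lies in the new set $E_I$.

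Let $(I,J)$ be a tile that still remains. Not all sites are forbidden for $I$, so (a) and \eqref{eq:feasible} give $h_I\le\alpha_I+\delta$ on $\Delta_I$. By \eqref{eq:vertex}, every site of $J$ has value at least $h_I(\xi)-L-3\delta\ge h_I(\xi)-4L$ at $\xi$. Then (c) gives $\|\zeta-\eta_I\|_I\le\delta$ for every vertex $\zeta$ of $\Delta'_J$. Convexity extends this to all of $\Delta'_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cT$ be the set of tiles added in the first loop of Algorithm~\ref{alg:split}, and apply Lemma~\ref{lem:slope} to it with $\delta/4$ in place of $\delta$. In the scaled coordinates, each pass of the loop adds one or two new tiles whose target simplices contain points with $\|y-y'\|_I>\delta/2$. By the triangle inequality, at least one tile of each pass violates the conclusion of the lemma. Hence $|\cT|/2\le|\cT|/4+O(Q)$, and $|\cT|=O(Q)$. The second loop is symmetric.

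It remains to check \eqref{eq:fine}. For each $I$ that has an active tile outside $\cE$, let $\bar y_I$ be the target centroid of one such tile. Define $\bar x_J$ likewise. On an active tile $(I,J)\notin\cE$,
\begin{align*}
x_i\cdot y_j={}&x_I^c\cdot y_J^c+(x_i-x_I^c)\cdot\bar y_I+\bar x_J\cdot(y_j-y_J^c)\\
&+(x_i-x_I^c)\cdot(y_j-\bar y_I)+(x_I^c-\bar x_J)\cdot(y_j-y_J^c).
\end{align*}
The stopping conditions extend from the vertices to the simplices by convexity, so each of the last two terms is at most $\delta/2$ in absolute value. The second term depends only on $i$, and the third only on $j$. The first is the exponent of the centroid kernel, up to a term in $I$ and a term in $J$. Absorbing all terms that depend on one side, including $\varphi_i$ and $\psi_j$, into $\log u_i$ and $\log v_j$ gives \eqref{eq:fine}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}
\label{app:exact}

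Let $f,g$ be optimal dual potentials for the unregularized problem, and let $\pi$ be an optimal plan. The matrix $\exp((f_i+g_j-C_{ij})/\eps)$ is an induced plan, once the weights are absorbed into the potentials. Its largest entry is $1$, and this value is attained throughout the support of $\pi$. So every tile that $\pi$ meets is active. Choose $\eps$ so that $2\eps$ is smaller than every nonzero $|(x_i-x_{i'})\cdot(y_j-y_{j'})|$, and take the fine set $\cE$ of Theorem~\ref{thm:main} with $L=\delta=1$.

The left side of \eqref{eq:cross} then vanishes. For $i,i'\in I$, the difference $C_{ij}-C_{i'j}$ is thus the same for all $j$ in the coarse tiles of $I$, and likewise with the clouds exchanged. Fixing one representative in each block gives
\[
C_{ij}=c_{IJ}+p_i+q_j\qquad\text{on all coarse tiles.}
\]
Let $\pi'$ be the part of $\pi$ on coarse tiles, with row sums $r_i$, column sums $s_j$ and block totals $r_I$, $s_J$. Consider transport between $(r_I)$ and $(s_J)$ along coarse tiles with costs $c_{IJ}$. The tile masses of $\pi'$ are feasible for this problem, and it has an optimal basic solution $\mu$ with fewer than $2K$ positive entries. Replace $\pi'$ by $\mu_{IJ}r_is_j/(r_Is_J)$ on those tiles. This preserves the marginals and does not increase the cost. The new plan meets at most $|\cE|+2K$ tiles. \qed

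\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

(i) Write $n=s^d$, and put
\[
\omega=\Big\lfloor\min\Big\{\frac s2,\frac{LB^{1/d}}{8\delta}\Big\}\Big\rfloor\ge1,\qquad\eps=\omega^2/L .
\]
Let the source be the grid $[s]^d$. A block whose largest coordinate extent is $h$ has $h\ge1$ and $(h+1)^d\ge B$, so $h\ge B^{1/d}/2$. There is therefore a coordinate $t$ in which at least $K/d$ blocks have extent at least $B^{1/d}/2$.

Let the target consist of the points $e_t,2e_t,\dots,se_t$ on the $t$-th axis, each repeated $n/s$ times. Take $g=0$ and $f_i=\|x_i\|^2-x_{i,t}^2$. Then $P_{ij}=n^{-2}\exp(-(x_{i,t}-y_{j,t})^2/\eps)$, and every pair with $|x_{i,t}-y_{j,t}|\le\omega$ lies in an active tile.

Fix a fine set, and let $I$ be one of the blocks selected above. There are at least $\omega+1$ target positions all of whose copies lie in active tiles of $I$. By \eqref{eq:cross}, the targets in the coarse tiles of $I$ lie in an interval of length at most $4\delta\eps/B^{1/d}\le\omega/2$. So at least $\omega/2$ positions have all their copies in fine tiles of $I$, which takes at least $\omega K/(2s)$ tiles. Summing over these blocks and using $B^{1/d}/s=K^{-1/d}$,
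\[
\fine(L,\delta)\ge\frac{\omega K^2}{2ds}\ge\frac{K^2}{4d}\min\Big\{\frac12,\frac{LK^{-1/d}}{8\delta}\Big\},
\]
which implies the claim.

\medskip\noindent
(ii) For $t\in[d]$, the rule cuts the cloud $Y_t=\{e_t,2e_t,\dots,ne_t\}$ into blocks. Regard these blocks as $K$ colours on $[n]$. Draw independent uniform permutations $\sigma_1,\dots,\sigma_d$ of $[n]$, and let $x_i=(\sigma_1(i),\dots,\sigma_d(i))$. The cost from $x_i$ to $je_t$ is $(\sigma_t(i)-j)^2$ plus a term in $i$. The unique optimal plan to $Y_t$ is therefore $\sigma_t$.

Put $m=\lfloor\min\{K^{1-1/d}/4,\ B/(d\log K)\}\rfloor$. The probability that some set of $B$ sources receives at most $m$ colours under every $\sigma_t$ is at most
\[
\binom nB K^{dm}\Big(\frac mK\Big)^{dB}\le(eK)^B\,e^B\,\Big(\frac1{4^dK}\Big)^B=\Big(\frac{e^2}{4^d}\Big)^B<1 .
\]
Fix permutations for which no such set exists. However the rule cuts the source, each block meets at least $m+1$ target blocks for some $t$. The $d$ plans together meet at least $K(m+1)$ tiles, so one of them meets at least $K(m+1)/d$. \qed

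\subsection{Proof of Proposition~\ref{prop:morton}}

For a permutation $\sigma$ of $\{0,\dots,n-1\}$, put
\[
x_i=(ni,\ \sigma(i)),\qquad y_j=(j,\ n\sigma(j)),\qquad z_i=(i,\sigma(i)).
\]
In each cloud the short coordinate occupies only the lowest $\log_2n$ bits, and the long coordinate separates the points in the higher bits. Morton order therefore sorts the sources by $i$ and the targets by $\sigma(j)$. Since $x_i\cdot y_j=n\,z_i\cdot z_j$, the cost is $n\|z_i-z_j\|^2$ plus a term in $i$ and a term in $j$. The unique optimal plan matches $x_i$ to $y_i$, and in Morton order it is the permutation $\sigma$.

Now take $\sigma(\alpha B+\beta)=\beta K+\alpha$ for $0\le\alpha<K$ and $0\le\beta<B$. Source block $\alpha$ is sent to the positions congruent to $\alpha$ modulo $K$. These lie in $\min\{B,K\}$ target blocks, which proves the first claim.

At $\eps=n^3$, every ratio $P_{ij}P_{i'j'}/(P_{ij'}P_{i'j})$ lies within $e^{\pm4}$. Clearing the denominator and summing over $i'$ and $j'$ shows that the EOT solution satisfies $e^{-4}\le n^2P_{ij}\le e^4$. Every tile is therefore $8$-active. Apply \eqref{eq:cross} with $\delta=1/8$ to the first and last points of a source block $I$. For any $j,j'$ in its coarse tiles,
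\[
(B-1)\,\big|(j-j')+K(\sigma(j)-\sigma(j'))\big|\le n^2/4 .
\]
Since $B-1\ge B/2$, this gives $|\sigma(j)-\sigma(j')|\le n/2+B$. So $I$ has at most $K/2+2$ coarse tiles, and at least $K/2-2$ fine ones. \qed

\end{document}
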